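# Noise in the Discrete Spectral Amplitudes of $N$-Solitons: Error Bounds and the Long-Haul Limit at High Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chan modelled the noise in the discrete spectral amplitudes of an $N$-soliton by keeping only the part inherited from the eigenvalues. Their model has no error bound, and its statistics were left open for $N\ge2$. We derive the channel from the stochastic nonlinear Schrödinger equation, assuming that the noise is filtered, is confined to a time window, and has small accumulated energy. For any $H^2$ input and any finite set of its simple eigenvalues, we prove a corrected input-output relationship with an error bound. For a fixed $N$-soliton with simple eigenvalues, we then find the joint limit law of all eigenvalues, magnitudes and phases in a long-haul, wideband, wide-window, small-noise limit. In this limit the earlier model is correct to leading order exactly for purely imaginary eigenvalues. For a bound pair of solitons at the Gordon–Haus distance, the limit process is not Gaussian.

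## I. Introduction

In normalised units, a fibre with ideal distributed amplification obeys the stochastic nonlinear Schrödinger equation (SNLSE)

$$jq_z=q_{tt}+2|q|^2q+j\epsilon G(t,z),\qquad 0\le z\le\mathfrak L,\tag{1}$$

where $j=\sqrt{-1}$ and $G$ is circularly symmetric Gaussian noise of unit spectral density. When $\epsilon=0$, the nonlinear Fourier transform (NFT) [2] diagonalises this channel. Each eigenvalue $\zeta_k=\alpha_k+j\beta_k$ is conserved, and its spectral amplitude $Q_k$ is multiplied by $e^{-4j\zeta_k^2z}$. Both can therefore carry data [3].

For one soliton, the effect of noise is traditionally computed by adiabatic perturbation theory. This gives the Gordon–Haus timing jitter, of size $\epsilon\mathfrak L^{3/2}$ [4], and a non-Gaussian law for the eigenvalue [5]. For $N$-solitons, Zhang and Chan [1, Theorem 1 and its phase counterpart] obtained the expression

$$\mathcal N_k^{\rm ZC}=-4j\int_0^{\mathfrak L}\big[\zeta_k(z)^2-\zeta_k(0)^2\big]\,dz\tag{2}$$

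for the noise in $\ln Q_k$. It holds within a model that discards the direct action of $G$ on $Q_k$. They computed the mean and variance of its real part for $N=1$, and conjectured that (2) is also a significant part of the long-haul noise for $N\ge2$.

Later work on several eigenvalues rests on first-order perturbation theory [6]. Eigenvalue correlations were studied in [7], [8]. García-Gómez and Aref [9] computed the covariance of the discrete spectrum after one addition of noise, and Kazakopoulos and Moustakas [10] treated a chain of amplifiers. Fluctuations of the relative parameters of a bound pair were computed in [11]. These calculations expand around the noiseless pulse. They do not control the error at distances where the jitter is comparable to the pulse width.

Rigorous results exist for related problems. Debussche and Gautier [12] proved large deviation estimates for timing jitter. For the KdV equation with multiplicative noise, Holmer and Zhang [13] justified a closed stochastic equation for the speed and position of one soliton. First-order spectral dynamics of KdV multi-solitons under transport noise are justified on logarithmic intervals in [14]. We know of no corresponding theorem for the spectral amplitudes of (1).

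Section II lists our results and Section III fixes the setting. Section IV proves the channel model, and Section V determines its statistics. Section VI compares them with earlier models, and Section VII concludes. The lemmas are proved in the appendices.

## II. Contributions

All results concern filtered and windowed noise of small accumulated energy $\eta$, and simple eigenvalues.

Theorem 1 replaces (2) by a relationship that is proved for solutions of the SNLSE. It covers magnitude and phase, and the input may have a continuous spectrum. Its error is of order $\epsilon\sqrt{\mathfrak L}+\eta$, to be compared with the long-haul noise scale $\sigma=\epsilon\mathfrak L^{3/2}$.

Theorem 2 gives the joint limit law for every $N$ under the scaling (20), with no non-resonance assumption. If the velocities are distinct or $\sigma\to\infty$, the limit consists of $N$ independent Gaussian channels with explicit covariances. In that case the mean drift of $\beta_k$ is $\epsilon^2/3$, whereas the adiabatic value used in [1], [5] is $\epsilon^2/2$. In the remaining cases the limit is a coupled diffusion. Theorem 3 shows that it is not Gaussian for a bound pair when $\sigma$ has a positive finite limit. Corollary 2 determines exactly when (2) is the leading term.

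The tools have earlier sources. The first variation of an eigenvalue is classical [6]. Itô's formula was applied to spectral quantities of KdV in [13], and combined with averaging in [15]. Removing solitons by Darboux transformations to control the radiation comes from the stability theory of [16], [17]. What we add are estimates that are uniform in the soliton positions, a drift bound that is uniform in the bandwidth and window, and the resulting limit laws.

## III. Preliminaries

### A. The Noise

Scattering data are not defined in the presence of white noise on the whole time axis, so some cutoff is needed. Fix a real even Schwartz function $h$ with $\int h=1$. Fix $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ on $[-1,1]$. For a bandwidth $\Omega\ge1$ and a window $S\ge1$, put $h_\Omega(t)=\Omega h(\Omega t)$ and $\chi_S(t)=\chi(t/S)$. We read (1) as

$$dq=\mathcal V(q)\,dz+\epsilon\Phi\,dW,\qquad \mathcal V(q)=-j(q_{tt}+2|q|^2q),\qquad \Phi f=\chi_S\,(h_\Omega*f),\tag{3}$$

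where $W$ is a standard circular complex cylindrical Wiener process on $L^2(\mathbb R)$. Let $\xi$ denote an independent copy of $\Phi W(1)$. Then $\mathrm E\,\xi(t)\xi(s)=0$ and

$$\mathrm E\,\xi(t)\bar\xi(s)=K(t,s)=\chi_S(t)\chi_S(s)\,(h*h)_\Omega(t-s).\tag{4}$$

The operators $\Phi$ and $K=\Phi\Phi^*$ are bounded on $L^1$ and $L^2$, uniformly in $\Omega$ and $S$. The energy $\mathrm E\|\xi\|^2$ is a constant multiple of $\Omega S$. We set

$$\eta=\epsilon^2\mathfrak L\,\Omega S,\qquad \sigma=\epsilon\mathfrak L^{3/2}.\tag{5}$$

For a fixed input, $\eta$ is proportional to the inverse signal-to-noise ratio.

The one-dimensional cubic equation (3) has a unique global solution with continuous $H^1$ paths whenever $q(0)\in H^1$ and $\Phi$ is Hilbert–Schmidt into $H^1$ [18]. Our $\Phi$ is Hilbert–Schmidt into $H^2$, and we take $q(0)\in H^2$. The paths are then continuous in $H^2$, by Gronwall's inequality in the mild formulation and the bound $\||q|^2q\|_{H^2}\le C\|q\|_\infty^2\|q\|_{H^2}$. Thus (3) holds strongly in $L^2$.

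### B. The Nonlinear Fourier Transform

For $q\in L^2$ and $\operatorname{Im}\lambda>0$, consider

$$v_t=\mathcal U_qv,\qquad \mathcal U_q=\begin{pmatrix}-j\lambda&q\\-\bar q&j\lambda\end{pmatrix}.\tag{6}$$

The Jost solutions $\phi=\mu e^{-j\lambda t}$ and $\psi=\nu e^{j\lambda t}$ are fixed by $\mu(-\infty)=e_1$ and $\nu(+\infty)=e_2$; see Lemma 5. The eigenvalues are the zeros of $a(\lambda)=\det(\phi,\psi)$. At a simple zero $\zeta_k$ we have $\phi=b_k\psi$, and the spectral amplitude is $Q_k=b_k/a_k'$, where $a_k'=a'(\zeta_k)$.

Define a position $T_k\in\mathbb R$ and a phase $\theta_k$ by

$$b_k=\exp(-2j\zeta_kT_k+j\theta_k).\tag{7}$$

Translating $q$ translates $T_k$ and leaves $a$ and $\theta_k$ unchanged. For Schwartz signals, noiseless propagation conserves $a$ and multiplies $b_k$ by $e^{-4j\zeta_k^2z}$ [2], [3]. Equivalently, $T_k$ and $\theta_k$ grow at the rates $4\alpha_k$ and $4|\zeta_k|^2$.

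Put $F_i=\phi_i\psi_i/a$ for $i=1,2$. We define four functions of $t$ by the Laurent expansions at $\zeta_k$,

$$F_2=\frac{-A_k}{\lambda-\zeta_k}+F_{2k}+\cdots,\qquad F_1=\frac{-B_k}{\lambda-\zeta_k}+F_{1k}+\cdots.\tag{8}$$

### C. $N$-Solitons

For distinct $\zeta_1,\dots,\zeta_N$ and any $x=(T_k,\theta_k)_k\in\mathbb R^{2N}$, there is exactly one $N$-soliton with these data. It is a Schwartz function, is real-analytic in $(t,x)$, and has energy $4\sum\beta_k$ [2], [19].

We recall its dressing matrix. An *elementary factor* at $\zeta$ is

$$I-\frac{\zeta-\bar\zeta}{\lambda-\bar\zeta}\,\Pi,\tag{9}$$

where $\Pi$ is an orthogonal projection of rank one on $\mathbb C^2$. Given lines $\ell_1,\dots,\ell_N\in\mathbb{CP}^1$, let $D(\lambda;\zeta,\ell)$ be the product of elementary factors, one at each $\zeta_k$, with $\ker D(\zeta_k)=\ell_k$.

The product is built from right to left. The $k$-th projection is onto the image of $\ell_k$ under the earlier factors, evaluated at $\zeta_k$. Hence $D$ is smooth in $\zeta$ and in the variable $\ell$, which ranges over the compact space $(\mathbb{CP}^1)^N$.

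The order of the factors does not matter. For two such products, $Y=D\tilde D^{-1}$ has removable singularities at the $\zeta_k$, has determinant $1$, and satisfies $Y(\lambda)Y(\bar\lambda)^{\rm H}=I$. So $Y$ is entire and tends to $I$, which gives $Y=I$.

A hat marks a quantity belonging to the $N$-soliton with data $(\zeta,x)$. By Lemma 6,

$$\hat F_i=\frac{D_{i1}D_{i2}}{\det D},\qquad \ell_k(t)=\mathbb C\,(e_1-y_ke_2),\qquad y_k=e^{2j\zeta_k(t-T_k)+j\theta_k}.\tag{10}$$

### Notations

The norm $\|\cdot\|$ is that of $L^2$, and $\nabla$ is the real Fréchet derivative on $L^2$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$.

Fix $\kappa\in(0,1)$. A signal with $N$ marked eigenvalues is *$\kappa$-regular* if

$$\|q\|,\ |\zeta_k|\le1/\kappa,\qquad \beta_k,\ |a_k'|,\ |\zeta_k-\zeta_l|\ge\kappa\quad(k\ne l).$$

The input is assumed $2\kappa$-regular. Any input with $N$ marked simple eigenvalues satisfies this for some $\kappa$. Positive constants $c,C$ depend only on $\kappa,N,h,\chi$.

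Let $\tau$ be the first distance at which $\|q\|^2$, some $\zeta_k$, or some $\ln a_k'$ has moved by $\kappa/2$. Up to $\tau$ the signal is $\kappa$-regular. Eigenvalues, phases and logarithms are continued along the fibre. The noises in the eigenvalue and the spectral amplitude are

$$\Upsilon_k(z)=\zeta_k(z)-\zeta_k(0),\qquad \mathcal N_k=\ln Q_k(\mathfrak L)-\ln Q_k(0)+4j\zeta_k(0)^2\mathfrak L.\tag{11}$$

Thus $\operatorname{Re}\mathcal N_k$ is the noise in the log-magnitude, and $\operatorname{Im}\mathcal N_k$ is the unwrapped phase noise.

## IV. A Channel Model for Discrete Spectral Amplitudes

### A. Modelling Methodology

We apply Itô's formula to the scattering data as functions of the field. By (7), the derivative of $\ln b_k$ contains the term $-2jT_k\nabla\zeta_k$, which grows as the soliton travels. This is why the direct action of the noise cannot always be discarded. In the coordinates $(T_k,\theta_k)$ there is no such growth.

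**Lemma 1.** *Around a $\kappa$-regular signal, the functions $\zeta_k$, $\ln a_k'$, $T_k$ and $\theta_k$ extend real-analytically to an $L^2$ ball of radius $c$. Their first three derivatives there are bounded by $C$.*

For the Itô drift $m_k=\frac12\mathrm E_\xi\nabla^2\zeta_k[\xi,\xi]$, Lemma 1 gives only $|m_k|\le C\Omega S$. The limit theorem needs the following sharper bound.

**Lemma 2.** *At a $\kappa$-regular signal, $|A_k|+|B_k|\le Ce^{-2\beta_k|t-T_k|}$ and $|F_{ik}|\le C$. Moreover,*

$$\nabla\zeta_k[\xi]=\int(A_k\xi+B_k\bar\xi)\,dt,\tag{12}$$

$$\Big|m_k+\int(F_{1k}\,KA_k+F_{2k}\,KB_k)\,dt\Big|\le C\Omega^{-1/2}.\tag{13}$$

*In particular, $|m_k|\le C$.*

Both lemmas are proved in Appendix B.

### B. The Noisy Input-Output Relationship

**Theorem 1.** *Let $q$ solve (3) with a $2\kappa$-regular input in $H^2$, and assume $\eta\le c$. Then $\Pr\{\tau\le\mathfrak L\}\le Ce^{-c/(\epsilon^2\mathfrak L)}$. On $\{\tau>\mathfrak L\}$, for $k=1,\dots,N$,*

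$$\begin{aligned}\mathcal N_k={}&8\beta_k(0)\int_0^{\mathfrak L}\Upsilon_k\,dz-2j\Upsilon_k(\mathfrak L)\Big[T_k(0)+4\alpha_k(0)\mathfrak L+4\int_0^{\mathfrak L}\operatorname{Re}\Upsilon_k\,dz\Big]\\&+4j\int_0^{\mathfrak L}|\Upsilon_k|^2dz+\mathcal E_k,\end{aligned}\tag{14}$$

*where, for all $\gamma\ge0$,*

$$\Pr\big\{\tau>\mathfrak L,\ |\mathcal E_k|>C\eta+\gamma\epsilon\sqrt{\mathfrak L}\big\}\le Ce^{-c\gamma^2}.\tag{15}$$

*Proof of Theorem 1.* We continue the scattering data up to $\tau$ by applying Lemma 1 at the successive exit times from balls of a fixed small radius. The path is continuous, so a bounded interval contains finitely many of these times.

Let $f$ be one of $\|q\|^2$, $\zeta_k$, $\ln a_k'$, $T_k$, $\theta_k$. Let $\dot f$ be, respectively, $0$, $0$, $0$, $4\alpha_k$, $4|\zeta_k|^2$. For Schwartz signals, $\nabla f[\mathcal V(q)]=\dot f$. Both sides are continuous in the $H^2$ norm, so the identity extends to $H^2$. Itô's formula [20] gives, for $z\le\tau$,

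$$f(z)=f(0)+\int_0^z\dot f\,dz'+e_f(z),\qquad e_f(z)=\epsilon\int_0^z\nabla f[\Phi\,dW]+\frac{\epsilon^2}2\int_0^z\mathrm E_\xi\nabla^2f[\xi,\xi]\,dz'.\tag{16}$$

By Lemma 1, up to $\mathfrak L\wedge\tau$ the first term of $e_f$ has quadratic variation at most $C\epsilon^2\mathfrak L$. The second has modulus at most $C\eta$. The exponential martingale inequality yields

$$\Pr\Big\{\sup_{z\le\mathfrak L\wedge\tau}|e_f(z)|>C\eta+\gamma\epsilon\sqrt{\mathfrak L}\Big\}\le Ce^{-c\gamma^2}.\tag{17}$$

If $\tau\le\mathfrak L$, then $|e_f(\tau)|=\kappa/2$ for some $f$ of the first three kinds. Taking $C\eta\le\kappa/8$ and $\gamma=\kappa/(4\epsilon\sqrt{\mathfrak L})$ proves the first claim.

Now suppose $\tau>\mathfrak L$, and write $\zeta=\alpha+j\beta$ for $\zeta_k(0)$. With integrals over $[0,\mathfrak L]$, (16) reads

$$T_k(\mathfrak L)=T_k(0)+4\alpha\mathfrak L+4\!\int\!\operatorname{Re}\Upsilon_k+e_{T_k},$$

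$$\theta_k(\mathfrak L)=\theta_k(0)+4|\zeta|^2\mathfrak L+8\!\int\!\operatorname{Re}(\bar\zeta\Upsilon_k)+4\!\int\!|\Upsilon_k|^2+e_{\theta_k}.$$

Insert these into $\ln Q_k=-2j\zeta_kT_k+j\theta_k-\ln a_k'$, and use

$$-8j\zeta\alpha+4j|\zeta|^2=-4j\zeta^2,\qquad -8j\zeta\operatorname{Re}\Upsilon_k+8j\operatorname{Re}(\bar\zeta\Upsilon_k)=8\beta\Upsilon_k.$$

This gives (14) with $\mathcal E_k=-2j\zeta_k(\mathfrak L)e_{T_k}+je_{\theta_k}-e_{\ln a_k'}$. The bound (15) follows from (17). ∎

## V. Noise Statistics for $N$-Soliton Inputs

### A. Statistical Properties of the Noise in the Eigenvalues

For $u\in\mathbb C^N$ put $g_u=\sum_k(\bar u_kA_k+u_k\bar B_k)$. By (12), the covariance matrix $\Sigma$ of the vector $(\nabla\zeta_k[\xi])_k$ satisfies $u^{\rm T}\Sigma u=\frac12\|\Phi^*g_u\|^2$. The white-noise counterparts of $\Sigma$ and $m_k$ for a pure $N$-soliton are defined by

$$u^{\rm T}\hat\Sigma(\zeta,x)u=\tfrac12\|\hat g_u\|^2,\qquad \hat m_k(\zeta,x)=\int\operatorname*{Res}_{\lambda=\zeta_k}(\hat F_1\hat F_2)\,dt.\tag{18}$$

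By (10), these are integrals of explicit functions. Let $\Sigma_0$ be the block diagonal matrix with blocks $\operatorname{diag}(\beta_k/6,\beta_k/2)$. Let $\omega=(4\alpha_k,4|\zeta_k|^2)_k$ be the noiseless velocity of $x$.

**Lemma 3.** *Let $\zeta$ satisfy the eigenvalue bounds in the definition of $\kappa$-regularity.*

1. *The functions $\hat A_k,\hat B_k$ and their first derivatives in $t,\zeta,x$ are bounded by $Ce^{-\kappa|t-T_k|}$. Hence $\hat\Sigma$ and its first derivatives are bounded.*
2. *For fixed $\zeta$, if $\min_{k\ne l}|T_k-T_l|\to\infty$, then $\hat\Sigma\to\Sigma_0$ and $\hat m_k\to j/3$. For $N=1$ these are equalities.*
3. *$\hat\Sigma\ge cI$.*
4. *For every $x$, the limit*

$$\Sigma_{\rm av}(x)=\lim_{L\to\infty}\frac1L\int_0^L\hat\Sigma(\zeta,x+\omega z)\,dz\tag{19}$$

*exists. It is Lipschitz in $x$, and $cI\le\Sigma_{\rm av}\le CI$.*

**Lemma 4.** *Let $q$ be $\kappa$-regular with data $(\zeta,x)$. Put $R=\|q\|^2-4\sum\beta_k$, and suppose that $d=S-\max|T_k|\ge0$. Then $R\ge0$ and*

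$$|\Sigma-\hat\Sigma(\zeta,x)|+|m_k-\hat m_k(\zeta,x)|\le C\big(R^{1/4}+\Omega^{-1/2}+e^{-cd}\big).$$

Both lemmas are proved in Appendix C.

### B. The Joint Law of Eigenvalues, Magnitudes and Phases

Fix an $N$-soliton input with simple eigenvalues. In the rest of Section V and in Section VI, $\zeta_k,\alpha_k,\beta_k$ without an argument are input values. The quantities $\omega,\Sigma_0,\Sigma_{\rm av}$ are formed from them.

Let $\epsilon\to0$, with $\mathfrak L,\Omega,S$ depending on $\epsilon$ so that

$$\mathfrak L,\Omega\to\infty,\qquad \sigma\to\sigma_*\in[0,\infty],\qquad \frac{S}{1+\sigma+\mathfrak L\max|\alpha_k|}\to\infty,\qquad \frac{\eta}{\min(1,\sigma)}\to0.\tag{20}$$

The third condition makes the window contain the pulses, and the fourth is a high signal-to-noise condition. For example, take $\mathfrak L=\epsilon^{-p}$ and $\Omega=\ln(1/\epsilon)$. Then (20) holds for $0<p<1$ with $S=\Omega\mathfrak L$. If all $\alpha_k$ vanish, it holds for $0<p<6/5$ with $S=\Omega(1+\sigma)$. The Gordon–Haus distance corresponds to $p=2/3$.

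For $0\le s\le1$ and $u\in\mathbb C^N$, define

$$U^\epsilon(s)=\frac{\Upsilon((\mathfrak Ls)\wedge\tau)}{\epsilon\sqrt{\mathfrak L}},\qquad \omega'u=\big(4\operatorname{Re}u_k,\ 8\operatorname{Re}(\bar\zeta_ku_k)\big)_k.$$

On the event $\{\tau\le\mathfrak L\}$, whose probability tends to zero, set $\mathcal N_k=\mathcal N_k^{\rm ZC}=0$.

**Theorem 2.** *For a fixed $N$-soliton input with simple eigenvalues, and under (20), the pair $(U^\epsilon,\mathcal N/\sigma)$ converges in law in $C([0,1];\mathbb C^N)\times\mathbb C^N$ to $(U,Z)$, where*

$$Z_k=8\beta_k\int_0^1U_k(s)\,ds-8j\alpha_kU_k(1).\tag{21}$$

*The process $U$ is as follows.*

*1) If $\sigma_*<\infty$, it is given by the unique solution of*

$$dU=\Sigma_{\rm av}(X)^{1/2}dw,\qquad dX=\sigma_*\,\omega'U\,ds,\qquad U(0)=0,\quad X(0)=x(0),\tag{22}$$

*where $w$ is a standard Brownian motion in $\mathbb R^{2N}$.*

*2) If $\sigma_*=\infty$, or if the $\alpha_k$ are distinct, it is a Brownian motion with covariance $\Sigma_0$. In this case, moreover,*

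$$\mathrm E\,\Upsilon_k(\mathfrak L\wedge\tau)=\big(j/3+o(1)\big)\,\epsilon^2\mathfrak L.\tag{23}$$

*Proof of Theorem 2.* The symbols $o_P$ and $O_P$ refer to bounds in probability that are uniform in $s\in[0,1]$. Note that $\epsilon^2\mathfrak L\le\eta\to0$.

*Step 1: tightness.* By (16) and Lemma 2, $U^\epsilon=M^\epsilon+O(\epsilon\sqrt{\mathfrak L})$. Here $M^\epsilon$ is a continuous martingale with quadratic variation

$$\Lambda^\epsilon(s)=\int_0^{s\wedge(\tau/\mathfrak L)}\Sigma(q(\mathfrak Ls'))\,ds'.$$

The integrand is bounded. Hence $(M^\epsilon,\Lambda^\epsilon)$ is tight and has bounded moments of all orders. In any subsequential limit $(U,\Lambda)$, the process $U$ is therefore a continuous martingale with quadratic variation $\Lambda$.

*Step 2: removal of the radiation.* By (16) and (17),

$$T_k(\mathfrak Ls)=T_k(0)+4\alpha_k\mathfrak Ls+4\sigma\int_0^s\operatorname{Re}U_k^\epsilon\,ds'+o_P(1).\tag{24}$$

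By (20), $T_k=o_P(S)$. The input has $R=0$, so (17) also gives $R=o_P(1)$. Lemma 4 and part 1 of Lemma 3 now show that

$$\Lambda^\epsilon(s)=\int_0^s\hat\Sigma\big(\zeta,x(\mathfrak Ls')\big)\,ds'+o_P(1).\tag{25}$$

Pass to a convergent subsequence. By Skorokhod's theorem, we may assume that $(U^\epsilon,\Lambda^\epsilon)$ and the error terms converge uniformly, almost surely.

*Step 3: the case $\sigma_*<\infty$.* The quadratic term in $\theta_k$ is $O_P(\epsilon^2\mathfrak L^2)$, and $\epsilon^2\mathfrak L^2=\sigma^2/\mathfrak L\to0$. Therefore

$$x(\mathfrak Ls)-\omega\mathfrak Ls\longrightarrow X(s):=x(0)+\sigma_*\int_0^s\omega'U\,ds'$$

uniformly. For any fixed $x$ and $s_1<s_2$, (19) implies

$$\int_{s_1}^{s_2}\hat\Sigma(\zeta,x+\omega\mathfrak Ls)\,ds\longrightarrow(s_2-s_1)\Sigma_{\rm av}(x).$$

Approximate the continuous path $X$ uniformly by step functions. Since $\hat\Sigma$ and $\Sigma_{\rm av}$ are Lipschitz, (25) gives $\Lambda(s)=\int_0^s\Sigma_{\rm av}(X)\,ds'$.

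By Lévy's theorem, $w=\int\Sigma_{\rm av}(X)^{-1/2}dU$ is a Brownian motion, so (22) holds. The coefficients of (22) are Lipschitz by part 4 of Lemma 3. Hence the limit law is unique.

*Step 4: the case $\sigma_*=\infty$, or distinct $\alpha_k$.* We claim that, almost surely, $|T_k-T_l|(\mathfrak Ls)\to\infty$ for almost every $s$ and all $k\ne l$. If $\alpha_k\ne\alpha_l$, this follows from (24), because $\sigma/\mathfrak L\to0$.

If $\alpha_k=\alpha_l$, then $\sigma\to\infty$, and (24) gives

$$\frac{(T_k-T_l)(\mathfrak Ls)}{4\sigma}\longrightarrow\int_0^sV\,ds',\qquad V=\operatorname{Re}(U_k-U_l).$$

By (25) and part 3 of Lemma 3, $d\langle V\rangle\ge c\,ds$. The occupation times formula [21] gives $\int1_{\{V=0\}}d\langle V\rangle=0$, so the set $\{V=0\}$ is Lebesgue null. A zero of $s\mapsto\int_0^sV$ at which $V\ne0$ is isolated. Thus $\int_0^sV\ne0$ for almost every $s$, and the claim follows.

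Part 2 of Lemma 3 and bounded convergence now give $\Lambda(s)=s\Sigma_0$. So $U$ is the stated Brownian motion.

For the mean, the stopped martingale in (16) has expectation zero, and hence

$$\mathrm E\,\Upsilon_k(\mathfrak L\wedge\tau)=\epsilon^2\mathfrak L\;\mathrm E\int_0^{1\wedge(\tau/\mathfrak L)}m_k(q(\mathfrak Ls))\,ds.$$

Like $\hat\Sigma$, the function $\hat m_k$ has bounded first derivatives (Appendix C). Step 2 therefore lets us replace the integrand by $\hat m_k(\zeta,x(\mathfrak Ls))+o_P(1)$, which tends to $j/3$ in measure. The integrand is bounded by Lemma 2, so (23) follows.

*Step 5: the spectral amplitudes.* Divide (14) by $\sigma$. The two quadratic terms become $O_P(\epsilon\sqrt{\mathfrak L})$, and the term containing $T_k(0)$ becomes $O_P(1/\mathfrak L)$. Also $\mathcal E_k/\sigma=O_P(1/\mathfrak L+\eta/\sigma)$. What remains is the continuous functional (21) applied to $U^\epsilon$. ∎

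**Corollary 1.** *In case 2 of Theorem 2, the pairs $(U_k(1),Z_k)$ are independent centred Gaussian vectors, and*

$$Z_k=(4\beta_k-8j\alpha_k)\,U_k(1)+\frac{4\beta_k}{\sqrt3}\,\tilde U_k,$$

*where $\tilde U$ is an independent copy of $U(1)$. In particular,*

$$\begin{gathered}\operatorname{Var}\operatorname{Re}Z_k=32\alpha_k^2\beta_k+\tfrac{32}9\beta_k^3,\qquad \operatorname{Var}\operatorname{Im}Z_k=\tfrac{32}3\big(\alpha_k^2\beta_k+\beta_k^3\big),\\ \operatorname{Cov}(\operatorname{Re}Z_k,\operatorname{Im}Z_k)=\tfrac{32}3\alpha_k\beta_k^2.\end{gathered}\tag{26}$$

*Proof of Corollary 1.* The vector $\int_0^1U\,ds-\frac12U(1)$ is the integral of a Brownian bridge. It is independent of $U(1)$ and has covariance $\Sigma_0/12$. Substitute this into (21). ∎

### C. A Bound Pair of Solitons: A Special Case

The next result shows that the coupling in (22) is present for every bound pair.

**Theorem 3.** *Let $N=2$ and $\alpha_1=\alpha_2$. The $(\beta_1,\beta_2)$ entry of $\Sigma_{\rm av}$ is a continuous function $\rho(T_1-T_2)$, with $\rho<0$ everywhere and $\rho(\pm\infty)=0$. If $0<\sigma_*<\infty$, the process $U$ in (22) is not Gaussian.*

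*Proof of Theorem 3.* Let $q$ be the 2-soliton with data $x$; we omit hats. We first verify the classical identity

$$\partial_{\theta_k}q=2(\bar A_k-B_k).\tag{27}$$

Apply Lemma 6 with only $\zeta_k$ marked. The remaining soliton $q^0$ does not depend on $\theta_k$. At $\lambda=\zeta_k$, put $v=\phi^0-b_k\psi^0$. Then

$$q=q^0+4\beta_k\frac{v_1\bar v_2}{|v|^2},\qquad \psi=\frac{a^0}{|v|^2}\begin{pmatrix}-\bar v_2\\ \bar v_1\end{pmatrix},\qquad a_k'=\frac{a^0}{2j\beta_k}.$$

The middle formula holds because $\psi$ is the projection of $\psi^0$ onto $v^\perp$. With $\delta=\det(v,\partial_{\theta_k}v)=-jb_ka^0$, we obtain

$$A_k=\frac{2\beta_k\delta\,\bar v_1^2}{|v|^4},\qquad B_k=\frac{2\beta_k\delta\,\bar v_2^2}{|v|^4},\qquad \partial_{\theta_k}\frac{v_1\bar v_2}{|v|^2}=\frac{\bar\delta v_1^2-\delta\bar v_2^2}{|v|^4}.$$

This proves (27). By (18), the $(\beta_k,\beta_l)$ entry of $\hat\Sigma$ is then $\frac18\operatorname{Re}\int\partial_{\theta_k}q\;\overline{\partial_{\theta_l}q}\,dt$.

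Adding $\vartheta$ to both phases multiplies $q$ by $e^{-j\vartheta}$. So $q$ has a Fourier series

$$q=\sum_{n\in\mathbb Z}q_n(t;T_1,T_2)\,e^{-jn\theta_1-j(1-n)\theta_2}.$$

Under the noiseless flow, $T_1-T_2$ is constant and $\theta_1-\theta_2$ rotates at the rate $4(\beta_1^2-\beta_2^2)\ne0$. Parseval's identity gives

$$\rho=\frac18\sum_nn(1-n)\|q_n\|^2\le0.$$

Suppose that $\rho=0$ at some separation. Then only the harmonics $n=0,1$ occur, at every $z$. The noiseless equation holds for all initial phases, and its harmonic $n=2$ reads $q_1^2\bar q_0=0$. Both functions are real-analytic in $t$, so one of them vanishes identically. Then $\partial_{\theta_k}q=0$ for some $k$, contrary to $\hat\Sigma\ge cI$. Hence $\rho<0$. Its continuity and decay follow from part 1 of Lemma 3.

Finally, let $0<\sigma_*<\infty$. In (22) the separation is

$$\Delta(s)=\Delta(0)+4\sigma_*\int_0^s\operatorname{Re}(U_1-U_2)\,ds'.$$

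A continuous Gaussian martingale has deterministic quadratic variation. If $U$ were Gaussian, $\rho(\Delta(1))$ would therefore be almost surely constant. Also $\Delta(1)$ would be Gaussian, with positive variance because $\Sigma_{\rm av}\ge cI$. So $\rho$ would be constant on $\mathbb R$, which is false. ∎

## VI. Discussions

### A. Comparison with the Model of Zhang and Chan

**Corollary 2.** *Under the assumptions of Theorem 2, $(\mathcal N_k-\mathcal N_k^{\rm ZC})/\sigma$ converges in law to $-8j\alpha_k\int_0^1s\,dU_k(s)$. It tends to zero in probability if and only if $\alpha_k=0$.*

*Proof of Corollary 2.* By (2), $\mathcal N_k^{\rm ZC}/\sigma=-8j\zeta_k\int_0^1U_k^\epsilon\,ds+o_P(1)$. Subtract this from the expression in Step 5, pass to the limit, and integrate by parts. The stochastic integral has positive variance because $d\Lambda\ge cI\,ds$. ∎

In the regime (20), the conjecture of [1] thus holds in a strong form for purely imaginary eigenvalues: (2) is the entire leading term, for every $N$. For other eigenvalues, (2) omits a term of the same order. For instance, in case 2 of Theorem 2 it gives the coefficient $32/3$ for $\alpha_k^2\beta_k$ in the magnitude variance, while the true coefficient in (26) is $32$.

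For $N=1$, Zhang and Chan already found the real part of the explicit terms in (14), and the first variance in (26), by a formal adiabatic calculation [1, Section VI]. Our results justify these formulas and extend them to the phase and to all $N$.

### B. Comparison with Perturbation Theory

The drift $\epsilon^2/2$ in [1], [5] belongs to the adiabatic ansatz, which omits radiation. Equation (23) shows that the eigenvalue of the full field has drift $\epsilon^2/3$. Holmer and Zhang [13] found an analogous difference between spectral and geometric drifts for KdV.

First-order theory around the noiseless pulse makes $U$ a Gaussian process with covariance $\Sigma_{\rm av}(x(0))$. Theorem 2 confirms this when $\sigma_*=0$. For a bound pair it fails whenever $\sigma_*>0$. If $\sigma_*$ is finite, the process is not Gaussian. If $\sigma_*=\infty$, the predicted negative correlation between $\beta_1$ and $\beta_2$ disappears, because the noise separates the pair.

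## VII. Conclusions

For filtered and windowed noise of small accumulated energy, we have derived the channel for the spectral amplitudes of simple eigenvalues from the SNLSE, with an error bound. For $N$-soliton inputs under (20), we have found its joint limit law below, at and beyond the Gordon–Haus distance. The limit theorem gives no rate of convergence. Multiple eigenvalues, and noise whose total energy is comparable to that of the signal, are not covered.

## Appendix A: Mathematical Tools

**Lemma 5.** *Replace $-\bar q$ in (6) by an independent function $r\in L^2$, and let $\beta=\operatorname{Im}\lambda>0$. The propagator satisfies $|P(t,s)|\le Ce^{\beta|t-s|}$. The Jost functions $\mu,\nu$ exist, are unique, are holomorphic in $(\lambda,q,r)$ in the supremum norm, and satisfy*

$$\|\mu-e_1\|_\infty+\|\nu-e_2\|_\infty\le C(\|q\|+\|r\|).$$

*Here $C$ depends only on upper bounds for $\|q\|$, $\|r\|$ and $1/\beta$.*

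*Proof of Lemma 5.* If $v$ is a solution, then $p=ve^{j\lambda t}$ satisfies $p_1'=qp_2$ and $p_2'=2j\lambda p_2+rp_1$. Hence

$$(|p|^2)'\le-4\beta|p_2|^2+2(|q|+|r|)|p_1||p_2|\le\frac{(|q|+|r|)^2}{4\beta}|p|^2.$$

Gronwall's inequality gives the propagator bound for $t\ge s$, and also the uniqueness of $\mu$.

For existence, solve

$$\mu_1(t)=1+\int_{-\infty}^t\Big[\int_s^tq(u)e^{2j\lambda(u-s)}du\Big]r(s)\mu_1(s)\,ds,\qquad \mu_2(t)=\int_{-\infty}^te^{2j\lambda(t-s)}r(s)\mu_1(s)\,ds.$$

By Young's inequality, the first kernel is dominated by a function of $s$ with integral at most $\|q\|\|r\|/(2\beta)$. The Volterra series therefore converges locally uniformly in $(\lambda,q,r)$, and $\|\mu_1-1\|_\infty\le e^{\|q\|\|r\|/(2\beta)}-1$.

The Cauchy–Schwarz inequality gives $\|\mu_2\|_\infty\le\|r\|\|\mu_1\|_\infty/(2\sqrt\beta)$ and $\mu_2(-\infty)=0$. Reversing $t$ and exchanging the components treats $\nu$ and the case $t\le s$. ∎

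The next lemma is the classical Darboux transformation. We include its proof for $L^2$ signals.

**Lemma 6.** *Let $q\in L^2$ have marked simple eigenvalues $\zeta_1,\dots,\zeta_N$. There is a signal $q^0$ with $\|q^0\|^2=\|q\|^2-4\sum\beta_k$ whose Jost solutions satisfy*

$$\phi=D\phi^0,\qquad\psi=D\psi^0,\qquad a=a^0\det D.$$

*Here $D=D(\lambda;\zeta,\ell(t))$, and $\ell_k(t)$ is spanned by $(\phi^0-b_k\psi^0)(t,\zeta_k)$. If $N=1$ and $v$ is this vector, then $q=q^0+4\beta_1v_1\bar v_2/|v|^2$. Unmarked eigenvalues and their coefficients $b$ are the same for $q$ and $q^0$.*

*Proof of Lemma 6.* We first remove one eigenvalue $\zeta=\alpha+j\beta$. Let $\Pi(t)$ be the orthogonal projection onto $\phi(t,\zeta)$, and put

$$q^0=q+4\beta\Pi_{12},\qquad Y=(\lambda-\zeta)\Pi+(\lambda-\bar\zeta)(I-\Pi).$$

In $Y_t+Y\mathcal U_q-\mathcal U_{q^0}Y$, the coefficients of $\lambda^2$ and $\lambda$ vanish. At $\lambda=\zeta$ this matrix annihilates the solution $\phi(\cdot,\zeta)$. At $\lambda=\bar\zeta$ it annihilates the orthogonal solution $(\bar\phi_2,-\bar\phi_1)^{\rm T}$. It is therefore zero, and $Y$ maps solutions for $q$ to solutions for $q^0$.

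Equation (6) gives $\partial_t\Pi_{11}=4\beta|\Pi_{12}|^2+2\operatorname{Re}(q\bar\Pi_{12})$. Consequently

$$|q^0|^2=|q|^2+4\beta\,\partial_t\Pi_{11}.$$

Since $\phi=b\psi$, the entry $\Pi_{11}$ goes from $1$ at $-\infty$ to $0$ at $+\infty$. Thus $\|q^0\|^2=\|q\|^2-4\beta$.

The same limits and the uniqueness in Lemma 5 show that $Y/(\lambda-\zeta)$ maps $\phi,\psi$ to $\phi^0,\psi^0$. Its inverse is the elementary factor (9) with projection $I-\Pi$. Both Jost solutions are multiplied by the same matrix, so the other eigenvalues and their coefficients $b$ are preserved.

Repeat this $N$ times, and let $D$ be the product of the factors. The zeros are simple, so $a^0(\zeta_k)\ne0$. The vector $\phi^0-b_k\psi^0$ is then nonzero at $\zeta_k$, and $D(\zeta_k)$ maps it to $\phi-b_k\psi=0$. This identifies $D$. For $N=1$ it also gives $I-\Pi=vv^{\rm H}/|v|^2$, and hence the formula for $q$. ∎

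## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Translations are isometries of $L^2$ and change $T_k$ by a constant. We may therefore assume $T_k=0$, that is, $|b_k|=1$.

By Lemma 5, the functions $a$, $\mu(0)$ and $\nu(0)$ are holomorphic and bounded by $C$ when $|\lambda-\zeta_k|\le\kappa/2$ and the pair of potentials lies within distance $1$ of $(q,-\bar q)$. We have $|a_k'|\ge\kappa$. Cauchy's estimates and Rouché's theorem then give a ball of radius $c$ on which the zero $\zeta_k$ continues holomorphically. On this ball $\beta_k\ge\kappa/2$, and $a_k'$ has relative change at most $1/2$.

At the centre of the ball, and at $t=0$, $\lambda=\zeta_k$, we have $|\mu|=|\nu|$. Hence

$$\kappa\le|a_k'|=|\det(\partial_\lambda\mu,\nu)+\det(\mu,\partial_\lambda\nu)|\le C|\nu|.$$

Choose $i$ with $|\nu_i(0)|\ge c$. After shrinking the ball by a fixed factor, $b_k=\mu_i(0)/\nu_i(0)$ is holomorphic there and has relative change at most $1/2$.

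Cauchy's estimates now bound the derivatives of $\zeta_k$, $\ln a_k'$ and $\ln b_k$ on a ball of half the radius. Finally, restrict to $r=-\bar q$, and use $T_k=\ln|b_k|/(2\beta_k)$ and $\theta_k=\arg b_k+2\alpha_kT_k$. ∎

*Proof of Lemma 2.* Place the origin of time at $T_k$. At $\lambda=\zeta_k$, Lemma 5 gives $|\phi|=|\psi|\le Ce^{-\beta_k|t|}$. This bounds $A_k=-\phi_2\psi_2/a_k'$ and $B_k=-\phi_1\psi_1/a_k'$. The $F_{ik}$ are bounded because $\mu_i\nu_i$, its $\lambda$-derivative, $a''$ and $1/a_k'$ are bounded.

The function $\xi$ has compact support. Replacing $q$ by $q+\delta\xi$ adds $\delta\Xi$ to $\mathcal U_q$, where

$$\Xi=\xi J_++\bar\xi J_-,\qquad J_+=e_1e_2^{\rm T},\qquad J_-=-e_2e_1^{\rm T}.$$

Duhamel's formula and $\det P=1$ give the expansion $a+\delta a_{(1)}+\delta^2a_{(2)}+O(\delta^3)$, with

$$a_{(1)}=\int(\phi_2\psi_2\,\xi+\phi_1\psi_1\,\bar\xi)\,dt,\qquad a_{(2)}=\iint_{s<t}\det\big(\Xi(t)P(t,s)\Xi(s)\phi(s),\psi(t)\big)\,ds\,dt.$$

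Solving for the zero to first order gives (12). To second order it gives

$$\tfrac12\nabla^2\zeta_k[\xi,\xi]=-\frac{a_{(2)}(\zeta_k)}{a_k'}+\frac12\operatorname*{Res}_{\lambda=\zeta_k}\frac{a_{(1)}^2}{a^2}.$$

By (4) and (8), the last term has expectation

$$\operatorname*{Res}_{\lambda=\zeta_k}\iint K(t,s)F_2(t)F_1(s)\,ds\,dt=-\int(F_{1k}KA_k+F_{2k}KB_k)\,dt.$$

This is bounded by $C$, since $K$ is bounded on $L^1$.

It remains to estimate $\mathrm E\,a_{(2)}(\zeta_k)=\iint_{s<t}K(t,s)\Gamma(t,s)\,ds\,dt$, where

$$\Gamma(t,s)=\det\big([J_+P(t,s)J_-+J_-P(t,s)J_+]\phi(s),\ \psi(t)\big).$$

Lemma 5 gives

$$|\Gamma(t,s)|\le Ce^{\beta_k(t-s-|t|-|s|)}=Ce^{-2\beta_k\operatorname{dist}(0,[s,t])}.$$

Hence $\int|\Gamma(s+u,s)|\,ds\le C(1+u)$ for $u>0$.

On the diagonal there is a cancellation. Since $J_+J_-+J_-J_+=-I$, we have $\Gamma(s,s)=-a(\zeta_k)=0$. For $u\le1$ we also have $P(s+u,s)=I+O(\sqrt u)$. Therefore $|\Gamma(s+u,s)|\le C\sqrt u\,|\phi(s)||\psi(s)|$ in this range. Combining the two ranges,

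$$|\mathrm E\,a_{(2)}(\zeta_k)|\le C\int_0^\infty|(h*h)_\Omega(u)|\,(\sqrt u+u)\,du\le C\Omega^{-1/2}.$$

This proves (13). ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* 1) The variables $(\zeta,\ell)$ range over a compact set on which $D$ is smooth. The first derivatives of $\ell_l$ in $t,\zeta,x$ are bounded, because

$$\frac{|\partial y_l|}{1+|y_l|^2}\le C(1+|t-T_l|)\,e^{-2\beta_l|t-T_l|}.$$

At $\lambda=\zeta_k$, the kernel condition says $D_{i1}=y_kD_{i2}$. Hence

$$D_{i1}D_{i2}=y_kD_{i2}^2=y_k^{-1}D_{i1}^2.\tag{28}$$

Use the first form for $t\ge T_k$ and the second for $t\le T_k$. This proves the bounds on $\hat A_k$, $\hat B_k$ and $\hat\Sigma$.

Cauchy's formula on the circle $|\lambda-\zeta_k|=\kappa/2$ shows that the $\hat F_{ik}$ and their first derivatives are bounded. The same is then true of

$$\hat m_k=-\int(\hat F_{1k}\hat A_k+\hat F_{2k}\hat B_k)\,dt.\tag{29}$$

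2) We first record a reduction rule. Suppose that $\ell_l$ is a coordinate axis for every $l$ outside a set $\mathcal G$. Put those factors on the right of $D$, where they form a diagonal matrix. Right multiplication by a diagonal matrix does not change $D_{i1}D_{i2}/\det D$. So the $\hat F_i$ equal those of a soliton with eigenvalues $(\zeta_k)_{k\in\mathcal G}$, in which each $y_k$ has been multiplied by a nonzero constant.

Now let the separations tend to infinity. The off-diagonal blocks of $\hat\Sigma$ vanish in the limit by part 1. For the $k$-th diagonal block, translate so that $T_k=0$. Pass to a subsequence along which $\theta_k$ converges modulo $2\pi$ and every other $T_l$ tends to $+\infty$ or $-\infty$. For each $t$, the lines $\ell_l(t)$ with $l\ne k$ tend to coordinate axes. By the reduction rule and dominated convergence, it suffices to compute $\hat\Sigma$ and $\hat m$ for $N=1$.

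In that case put $\vartheta=2\beta(t-T)$, so that $|y|=e^{-\vartheta}$. From (9) and (10),

$$\hat A=\frac{-2j\beta y}{(1+|y|^2)^2},\qquad \hat B=\frac{-2j\beta|y|^2\bar y}{(1+|y|^2)^2}.$$

For $u=1$ and $u=j$ this gives

$$\hat g_1=-j\beta\frac y{|y|}\operatorname{sech}\vartheta\tanh\vartheta,\qquad \hat g_j=-\beta\frac y{|y|}\operatorname{sech}\vartheta.$$

These functions are orthogonal in the real inner product, with squared norms $\beta/3$ and $\beta$. Thus $\hat\Sigma=\operatorname{diag}(\beta/6,\beta/2)$.

Next put $p(\lambda)=(\lambda-\zeta)(\lambda-\bar\zeta)$. We have $\hat F_1\hat F_2=f+f^2$, where $f=D_{12}D_{21}/\det D=-\beta^2\operatorname{sech}^2\vartheta/p$. Therefore

$$\hat m=\operatorname*{Res}_{\lambda=\zeta}\Big(-\frac\beta p+\frac{2\beta^3}{3p^2}\Big)=\frac j2-\frac j6=\frac j3.$$

3) Suppose that $\|\hat g_u\|\to0$ along a sequence of data and unit vectors $u$. Pass to a subsequence along which $u$, $\zeta$ and the phases modulo $2\pi$ converge. Choose $k$ with $u_k\ne0$ in the limit, and translate so that $T_k=0$. We may assume that each $T_l$ converges in $[-\infty,\infty]$. Let $\mathcal G$ be the set of indices with finite limits.

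By part 1, the reduction rule and Fatou's lemma, some $|\mathcal G|$-soliton satisfies

$$\sum_{l\in\mathcal G}\big(\bar u_l\hat A_l+u_l\overline{\hat B_l}\big)\equiv0,\qquad u_k\ne0.$$

As $t\to+\infty$, its dressing matrix tends to $\operatorname{diag}(\det D,1)$. By (28), $\hat A_l$ is asymptotic to a nonzero multiple of $e^{2j\zeta_lt}$, while $\hat B_l=o(e^{-2\beta_lt})$.

Among the indices with $u_l\ne0$, keep those with the smallest $\beta_l$. Their real parts $\alpha_l$ are distinct. We obtain a nonzero trigonometric polynomial that tends to zero as $t\to\infty$, which is impossible.

4) Consider the $(k,l)$ block of $\hat\Sigma(\zeta,x+\omega z)$. If $\alpha_k\ne\alpha_l$, it tends to zero by part 1.

If $\alpha_k=\alpha_l$, substitute $t=t'+4\alpha_kz$. For $\alpha_i\ne\alpha_k$, the line $\ell_i$ tends to a fixed coordinate axis for each $t'$. For $\alpha_i=\alpha_k$, it depends on $z$ only through $\theta_i+4|\zeta_i|^2z$. By dominated convergence, the block differs by $o(1)$ from a continuous function of a linear flow on a torus.

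Such a function has a mean value, by uniform approximation with trigonometric polynomials. So (19) exists. The bounds of parts 1 and 3 pass to the average. ∎

*Proof of Lemma 4.* Lemma 6 gives $R=\|q^0\|^2\ge0$. The left side of the claimed inequality is bounded, so we may assume that $R$ is small.

By Lemma 5, the matrix with columns $\mu^0,\nu^0$ is $I+O(\sqrt R)$, uniformly in $t$ and in $\operatorname{Im}\lambda\ge\kappa/2$. The line in Lemma 6 is the image of $\mathbb C(e_1-y_ke_2)$ under this matrix at $\zeta_k$. It is therefore within $C\sqrt R$ of the line in (10), whatever the value of $y_k$. Moreover,

$$F_i=\frac{(D\mu^0)_i(D\nu^0)_i}{a^0\det D}.$$

Since $D$ is smooth in $\ell$, we obtain $|F_i-\hat F_i|\le C\sqrt R$ on the circle $|\lambda-\zeta_k|=\kappa/2$, uniformly in $t$. Cauchy's formula gives the same bound for the coefficients in (8).

Taking the geometric mean with the exponential bounds of Lemmas 2 and 3, we find

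$$|A_k-\hat A_k|+|B_k-\hat B_k|\le CR^{1/4}e^{-c|t-T_k|}.$$

By part 1 of Lemma 3, in both the $L^1$ and the $L^2$ norm,

$$\|(1-\chi_S)\hat A_k\|\le Ce^{-cd},\qquad \|h_\Omega*\hat A_k-\hat A_k\|\le C\Omega^{-1}\|\partial_t\hat A_k\|\le C\Omega^{-1}.$$

Hence $\Phi^*\hat A_k$ and $K\hat A_k$ differ from $\hat A_k$ by at most $C(\Omega^{-1}+e^{-cd})$ in these norms. The same holds for $\hat B_k$.

The kernel of $\Phi$ is real, so $\Phi^*$ commutes with conjugation. Comparing $\frac12\|\Phi^*g_u\|^2$ with (18) proves the bound for $\Sigma$. Comparing (13) with (29) proves the bound for $m_k$. ∎
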